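# Near-Optimal Random Features for Neural Tangent Kernels with Pooling Between Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Myrtle kernels, graph neural tangent kernels and many other neural kernels alternate nonlinear layers with pooling. We construct data-independent random features that spectrally approximate all such kernels. The number of features is $O(s_\lambda\varepsilon^{-2}\log^2(n/\varepsilon\delta))$, where $s_\lambda$ is the statistical dimension of the final kernel matrix. At every fixed depth, a feature costs time linear in the number of output positions and polynomial in the receptive field size and in $\log(n/\lambda)$. This holds for arbitrary linear pooling and for non-smooth activations. For ReLU with average pooling, the overhead is quasi-polynomial at all depths. The main tool is a compression theorem for tensor circuits: an isometry that does not depend on the data maps tensors of exponential order to efficiently computable tensors of low order.

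## 1 Introduction

Training a very wide neural network amounts to regression with its Neural Tangent Kernel (NTK) (Jacot et al., 2018; Arora et al., 2019). The quality of this kernel depends on the architecture. The Myrtle kernels of Shankar et al. (2020) place average pooling between convolutional layers, and the graph NTK of Du et al. (2019) pools over neighbors in every block. These kernels are expensive. Their kernel matrices cost time quadratic in both the number of inputs and the size of an input.

Random features (Rahimi and Recht, 2007) replace the kernel matrix by a low-rank one. The guarantee that transfers to downstream tasks is spectral approximation with a ridge parameter $\lambda$ (Avron et al., 2017). Han et al. (2021) set this as the goal for the NTK and reached it for one hidden layer, with a number of features polynomial in $n/\lambda$. Their proof stops there because the layer map is not monotone in the semidefinite order. Pooling adds two difficulties. The kernel is no longer a function of one inner product, and hidden layers can have much larger statistical dimension than the output.

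This paper reaches the goal for networks with any combination of convolution, pooling, graph aggregation and skip connections (Theorem 3). The number of features is nearly linear in the statistical dimension of the output kernel. At fixed depth, the cost of a feature is polylogarithmic in $n/\lambda$.

The obstacle is the order of the tensors involved. To approximate a ReLU layer within $\lambda/n$ by a Taylor expansion, one needs powers $y^{\otimes k}$ with $k$ polynomial in $n/\lambda$. After pooling, $y$ is itself a sum of such tensors. We compress $y^{\otimes k}$ by spending some of its $k$ factors on learning low-dimensional subspaces that nearly contain the remaining ones. Only the few departures from these subspaces are then written down. The whole procedure is a fixed linear isometry, so it commutes with later pooling. A random tensor train then turns the compressed tensor into scalar features.

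The results are theoretical. The polynomials in the running time have high degree, and we report no experiments.

**Related works.** Zandieh et al. (2021) sketch the deep NTK and the convolutional NTK entrywise, the latter in time linear in the number of pixels. Their spectral bound is for one hidden layer. Daniely et al. (2017) give entrywise features for compositional kernels. An entrywise bound becomes a spectral one at accuracy $\varepsilon\lambda/n$, which costs $\mathrm{poly}(n/\lambda)$ time per input.

Ahle et al. (2020) embed polynomial kernels with dimension linear in $s_\lambda$ and polynomial in the degree. Han et al. (2022) deduce a near-optimal embedding for fully-connected networks whose dual activation has rapidly decaying coefficients. That result excludes ReLU, and its cost is exponential in the depth. Woodruff and Zandieh (2022) treat the fully-connected NTK by data-dependent sampling. Nyström sampling (Musco and Musco, 2017) applies to every kernel, but it is data-dependent and needs exact kernel evaluations.

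Several ingredients come from other areas.

- Compressing many copies of an unknown vector is universal quantum source coding (Jozsa et al., 1998; Hayashi and Matsumoto, 2002).
- Learning nested subspaces from reduced density matrices comes from matrix product state tomography (Cramer et al., 2010).
- Randomly shifted rounding of estimates comes from replicable learning (Impagliazzo et al., 2022). The log-determinant potential is standard in online learning.
- Random tensor trains were introduced as sketches by Rakhshan and Rabusseau (2020), and analyzed further by Cazeaux et al. (2026) and Camaño et al. (2026). We apply them to circuits by matrix substitution, as in Arvind et al. (2009).
- The link between compositional kernels and branching processes appears in Liang and Tran-Bach (2020).

## 2 Preliminaries

**Notations.** $P_V$ is the orthogonal projection onto $V$, and $U\ominus V$ is the orthogonal complement of $V$ in $U$. Running times count real arithmetic operations. We allow elementary functions, Gaussian sampling and eigendecompositions of small matrices at their usual cost.

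### 2.1 NTK of Networks with Pooling

An input $X$ has finite sets of positions $I_0,\dots,I_L$ and a vector $x_p\in\mathbb R^d$ for each $p\in I_0$. Layer $h$ has at most $q$ *taps*. Tap $j$ reads a fixed earlier layer $h_j<h$ through a matrix $A^{h,j}(X)\in\mathbb R^{I_h\times I_{h_j}}$, which may depend on $X$ in any way.

For two inputs $X,X'$, put $\Sigma^0_{pp'}=\Theta^0_{pp'}=\langle x_p,x'_{p'}\rangle$ and
$$\Gamma^h=\sum_jA^{h,j}(X)\,\Sigma^{h_j}A^{h,j}(X')^\top,\qquad \nu_p^2=\Gamma^h_{pp}(X,X),\qquad \alpha_{pp'}=\frac{\Gamma^h_{pp'}}{\nu_p\nu'_{p'}},$$
$$\Sigma^h_{pp'}=\nu_p\nu'_{p'}\kappa(\alpha_{pp'}),\qquad \Theta^h_{pp'}=\Sigma^h_{pp'}+\kappa'(\alpha_{pp'})\Big[\sum_jA^{h,j}(X)\,\Theta^{h_j}A^{h,j}(X')^\top\Big]_{pp'}.$$
Here $\nu'$ refers to $X'$, and positions with $\nu_p=0$ are deleted. Given readout weights $r_p(X)$, the NTK is
$$K(X,X')=\sum_{p,p'}r_p(X)\,r_{p'}(X')\,\Theta^L_{pp'}.\tag{1}$$
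One position per layer gives the fully-connected NTK. Shift matrices give convolution, averaging matrices give pooling, and adjacency matrices give the graph NTK.

The dual activation $\kappa(\alpha)=\sum_kc_k\alpha^k$ is fixed, and implied constants may depend on it. We assume that, for some $\beta\in(0,1]$,
$$c_k\ge0,\qquad\kappa(1)=1,\qquad\sum_{k>D}kc_k=O(D^{-\beta}).\tag{2}$$
For ReLU, $\kappa(\alpha)=\frac1\pi\big(\sqrt{1-\alpha^2}+\alpha(\pi-\arccos\alpha)\big)$, with $\beta=1/2$ and $\kappa'(1)=1$.

Three parameters measure size.

- $P$ bounds the number $|I_L|$ of output positions.
- $M\ge2$ bounds $L$, $q$, $d$ and the number of positions, over all layers, that feed into any one output position.
- $b\ge1$ bounds the numerical range. All $\|x_p\|$, tap entries and readout weights have magnitude at most $2^b$, and all nonzero $\nu_p$ lie in $[2^{-b},2^b]$.

### 2.2 Random Features and Spectral Approximation

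Let $\mathbf K$ be the kernel matrix of $n$ inputs. Its statistical dimension is $s_\lambda=\operatorname{tr}(\mathbf K(\mathbf K+\lambda I)^{-1})$. A feature matrix $\mathbf\Phi\in\mathbb R^{n\times m}$ is a spectral approximation if
$$(1-\varepsilon)(\mathbf K+\lambda I)\preceq\mathbf\Phi\mathbf\Phi^\top+\lambda I\preceq(1+\varepsilon)(\mathbf K+\lambda I).\tag{3}$$
For $\varepsilon\le1/2$, this forces $m$ to be at least the number of eigenvalues of $\mathbf K$ above $\lambda$. So $m\ge s_\lambda$ is necessary in the worst case.

### 2.3 Tensor Circuits and Word Circuits

A *diagram* is a list of Hilbert spaces $H_t$, called *types*. Each is a base type $\mathbb R^{d_t}$, a sum $H_{t'}\oplus H_{t''}$, or a product $H_{t'}\otimes H_{t''}$, where the children $t',t''$ come earlier in the list.

Some disjoint *chains* $t_0,t_1,\dots,t_k$ with $H_{t_i}=H_{t_{i-1}}\otimes H_{t_{i-1}}$ are designated. The types $t_i$ with $i\ge1$ are *power types*. The *depth* is the largest number of chains whose power types are met by a downward path. The *order* is $1$ for base and power types, one plus the larger order of the children for a sum, and the total order of the children for any other product.

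A *tensor circuit* is a list of vectors, called *gates*. A gate is one of the following:

- zero, or an explicit vector of a base type;
- a pair $(w',w'')$ or a product $w'\otimes w''$ of earlier gates;
- a linear combination of two earlier gates of one type.

The only nonzero gates allowed in a power type $t_i$ are powers $y^{\otimes2^i}$ of unit gates $y$ of type $t_0$, formed by repeated squaring.

A circuit is *$(S,b)$-bounded*, for $S\ge2$ and $b\ge1$, if two conditions hold. The number of types, the number of gates, all orders and all $d_t$ are at most $S$. All coefficients and gate norms have magnitude at most $2^b$.

Let $\mathcal F$ be the Hilbert space with an orthonormal basis of finite words in letters $\mathsf a_0,\mathsf a_1,\dots$. Concatenation extends bilinearly, and $z_{\le N}$ denotes the part of $z$ on words of length at most $N$. If $z$ and $z'$ are supported on a common prefix code, then
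$$\langle zy,z'y'\rangle=\langle z,z'\rangle\langle y,y'\rangle.\tag{4}$$
Every encoding below is built by concatenations and by sums whose terms start with distinct letters. Its values therefore lie in a prefix code determined by its formula, and (4) applies.

A *word circuit* computes an element of $\mathcal F$ from the letters and the empty word by linear combinations and concatenations. For a vector $v$ with coordinates $v_j$ in a fixed orthonormal basis, we write $[v]=\sum_jv_j\mathsf a_j$.

## 3 Efficient Feature Maps via Compression of Tensor Circuits

We define linear isometries $J_t:H_t\to\mathcal F$ by induction on $t$. For base types, sums and ordinary products, respectively,
$$J_tw=[w],\qquad J_t(w',w'')=\mathsf a_1J_{t'}w'+\mathsf a_2J_{t''}w'',\qquad J_t(w'\otimes w'')=(J_{t'}w')(J_{t''}w'').$$
On a power type the last rule would produce exponentially long words. The rest of this section constructs $J_{t_k}$ for a chain $t_0,\dots,t_k$.

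**Frames.** A *frame* chooses a subspace $V_t\subseteq V_t^+$ for each type. Here $V_t^+$ is $H_t$ for a base type, $V_{t'}\oplus V_{t''}$ for a sum, and $V_{t'}\otimes V_{t''}$ for a product, including a power type. Put $D_t=V_t^+\ominus V_t$. In the three cases, $V_t^\perp$ equals
$$D_t,\qquad D_t\oplus V_{t'}^\perp\oplus V_{t''}^\perp,\qquad D_t\oplus(V_{t'}^\perp\otimes H_{t''})\oplus(V_{t'}\otimes V_{t''}^\perp).$$
Iterating gives the orthogonal decomposition
$$V_t^\perp=\bigoplus_\pi D_{e(\pi)}\otimes C_\pi.\tag{5}$$
The sum runs over the at most $2^S$ downward paths $\pi$ from $t$, and $e(\pi)$ is the last type of $\pi$. The space $C_\pi$ has a factor $H_{t''}$ for each product at which $\pi$ turns left, and a factor $V_{t'}$ for each product at which it turns right. We call the factor $D_{e(\pi)}$ the *first defect*.

A frame gives an encoding that follows (5):
$$E_tw=\mathsf a_0[P_{V_t}w]+\mathsf a_1R_tw,$$
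$$R_tw=\mathsf a_0[P_{D_t}w]+\begin{cases}0&t\text{ is a base type},\\ \mathsf a_1R_{t'}w'+\mathsf a_2R_{t''}w''&w=(w',w''),\\ \mathsf a_1(R_{t'}w')(T_{t''}w'')+\mathsf a_2[P_{V_{t'}}w'](R_{t''}w'')&w=w'\otimes w''.\end{cases}\tag{6}$$
Here $T_{t''}=E_{t''}$ if $t\in\{t_1,\dots,t_k\}$, and $T_{t''}=J_{t''}$ otherwise. By induction, $\|R_tw\|=\|P_{V_t^\perp}w\|$, so $E_t$ is an isometry.

**Queries.** A *block of level $i$* consists of $2^i$ consecutive factors of $H_{t_0}^{\otimes2^k}$, so it has type $t_i$. For a unit vector $v\in D_u$, let $\Pi_v$ project a block onto $\bigoplus_{e(\pi)=u}v\otimes C_\pi$. Define the isometry
$$E^vw=\mathsf a_0E_{t_i}(I-\Pi_v)w+\mathsf a_1E_{t_i}\Pi_vw.$$
We use the following parameters, where $C$ is a large absolute constant and $\eta$ is the target error:
$$\gamma=\frac1{12S},\quad G=49S^3,\quad Q=SG^4,\quad\Delta=\frac\gamma{4G^2},\quad\mu=\frac\Delta{2GQ},$$
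$$\ell=\lceil C(bS^2+\log(1/\eta))\rceil,\qquad B=\lceil\ell/\mu^2\rceil.$$
The only randomness is a list of independent shifts $\theta_1,\dots,\theta_{GQ}$, uniform in $[0,\Delta]$.

The $j$-th *query* applies $E^v$ to each of the next $B$ blocks and concatenates the results. A word in which $c$ of these blocks begin with $\mathsf a_1$ has *outcome* $o=\lfloor(c/B+\theta_j)/\Delta\rfloor$. Let $Y_o$ be the part of this map with outcome $o$. The remaining factors are encoded by an isometry $Z_o$ that may depend on $o$. The combined map is
$$Z(w\otimes w')=\sum_o\mathsf a_o\,(Y_ow)(Z_ow').\tag{7}$$
It is an isometry because $\sum_oY_o^*Y_o=I$. Outcomes are summed over, not sampled. Algorithm 1 specifies how each step depends on the earlier outcomes, which we call the *transcript*.

> **Algorithm 1: The isometry $J_{t_k}$ on $H_{t_0}^{\otimes2^k}$**
>
> 1. Set $i=0$ and $V_u=\{0\}$ for every type $u$.
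> 2. While at least $QB2^i$ factors are unused and fewer than $G$ rounds have been run, run a round:
>    - For each type $u$ at or below $t_i$, take an orthonormal basis $(e_a)$ of $D_u$. Query every $v=e_a$ and every $v=(e_a+e_{a'})/\sqrt2$, $a<a'$, on blocks of level $i$. Let $\hat\rho_u$ be the symmetric matrix with $v^\top\hat\rho_uv=o\Delta$ for each such $v$ and its outcome $o$.
>    - If some $\hat\rho_u$ has an eigenvalue of at least $2\gamma$, add one such eigenvector to $V_u$. Otherwise increase $i$ by one.
> 3. Split the unused factors into blocks of level $i$ and at most one block of each lower level. Encode each block by $E$ and concatenate.

Bases and eigenvectors are chosen by a fixed deterministic rule. Since $\dim D_u\le G^2$, a round has at most $Q$ queries.

**Theorem 1.** *Fix a diagram of depth $L$, the parameters $S,b$, and $\eta\in(0,1)$. There is*
$$N=(S+b+\log(1/\eta))^{O(L+1)}$$
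*with the following property. Given an $(S,b)$-bounded circuit and a gate $w$ of type $t$, one can construct a word circuit whose value $z$ satisfies*
$$\|z_{\le N}-J_tw\|\le\eta$$
*for every choice of the shifts. The number of letters, and the expected time of the construction, are $\mathrm{poly}(S,b,\log(1/\eta))$.*

The proof is in Appendix A.1. The isometry depends on the diagram but not on the circuit. Different inputs may therefore have different wirings, as different graphs do.

## 4 Spectral Approximation for the NTK

### 4.1 Spectral Approximation for Tensor Circuits

Short words can be sketched by a random tensor train. Fix integers $N,p\ge1$ and put $r=2pN$. For each $k\le N$ and each letter $\mathsf a$, let $W_{k,\mathsf a}\in\mathbb R^{r\times r}$ have independent $\mathcal N(0,1/r)$ entries. Let $g_0,\dots,g_N\sim\mathcal N(0,I_r)$. All of these are independent. Define a linear functional $\psi$ that vanishes on words longer than $N$ and otherwise satisfies
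$$\psi(\omega_1\cdots\omega_k)=e_1^\top W_{1,\omega_1}\cdots W_{k,\omega_k}\,g_k.$$

**Lemma 1.** *For finitely supported $z,z'\in\mathcal F$,*
$$\mathbb E\,\psi(z)\psi(z')=\langle z_{\le N},z'_{\le N}\rangle,\qquad\|\psi(z)^2\|_{L^p}\le6p\,\|z_{\le N}\|^2.$$
*If $z$ is given by a word circuit, then $\psi(z)$ can be computed with $\mathrm{poly}(N,p)$ operations per gate.*

The proof is in Appendix B.1.

Now suppose that $K(X,X')=\langle\phi(X),\phi(X')\rangle$, where $\phi(X)$ is a sum of at most $P$ vectors of a fixed type. Suppose that each of these vectors is a gate of an $(S,b)$-bounded circuit over one fixed diagram.

> **Algorithm 2: Random features**
>
> 1. Before seeing any data, draw the shifts and $m$ independent functionals $\psi_1,\dots,\psi_m$.
> 2. Given $X$, apply Theorem 1 to each term of $\phi(X)$, and let $z(X)$ be the sum of the results.
> 3. Return $\Phi(X)=m^{-1/2}\big(\psi_1(z(X)),\dots,\psi_m(z(X))\big)$.

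**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$, $\lambda>0$ and $1\le s\le n$. Run Algorithm 2 with*
$$p=\Big\lceil C\log\frac n{\varepsilon\delta}\Big\rceil,\qquad m=\Big\lceil\frac{1000\,sp^2}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac{\varepsilon\min(\lambda,1)}{12n^2P^22^b},$$
*and with any $N$ for which the conclusion of Theorem 1 holds. For every $n$ inputs with $s_\lambda\le s$, the bound (3) holds with probability at least $1-\delta$. One feature of one input takes expected time $P\cdot\mathrm{poly}(S,b,\log(1/\eta),N,p)$.*

The proof is in Appendix A.2.

### 4.2 Spectral Approximation for the NTK of Networks with Pooling

**Theorem 3.** *Let $K$ be the NTK (1), with an activation satisfying (2). Let $\varepsilon,\delta\in(0,1/2)$, $\lambda>0$ and $1\le s\le n$, and put*
$$\Lambda=M+b+\log\frac{nP(1+1/\lambda)}{\varepsilon\delta}.$$
*There is a data-independent random feature map of dimension*
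$$m=O\Big(\frac s{\varepsilon^2}\log^2\frac n{\varepsilon\delta}\Big)$$
*that satisfies (3) with probability at least $1-\delta$, for every $n$ inputs with $s_\lambda\le s$.*

1. *One feature of one input takes expected time $P\cdot\Lambda^{O(L)}$.*
2. *Suppose that $\kappa\ge0$ on $[-1,1]$ and $\kappa'(1)\le1$, as for ReLU. Suppose also that the taps have nonnegative entries and that only layer $1$ reads layer $0$. Then the expected time can be taken to be $P\cdot\Lambda^{O(\log\Lambda)}$, at every depth.*

The proof is in Appendix A.3. It applies equally to the Gaussian process kernel, in which $\Sigma^L$ replaces $\Theta^L$. The map uses a table of $\mathrm{poly}(\Lambda)$ constants that depends only on the activation and the precision (Lemma 2). We regard this table as precomputed.

For a Myrtle network of fixed depth, $M$ does not depend on the image size. The same is true of a graph network of fixed depth on graphs of bounded degree. With $M$ and $b$ fixed, the whole feature matrix then costs $\tilde O(nPs_\lambda/\varepsilon^2)$, where $\tilde O$ hides powers of $\Lambda$. The exact recursion costs $\Theta(n^2P^2)$, and the kernel evaluations of Nyström sampling cost $\tilde O(nP^2s_\lambda)$. If a nonlinear layer follows global pooling, the theorem still applies, but $M$ then counts the whole input.

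## 5 Conclusion

Neural tangent kernels with pooling between layers have data-independent random features whose number is nearly linear in the statistical dimension. At fixed depth, each feature costs time polylogarithmic in $n/\lambda$. It remains open whether the quasi-polynomial overhead for deep ReLU networks can be made polynomial, and whether some version of the construction is practical.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Consider a power gate $y^{\otimes2^k}$. Write $w_i=y^{\otimes2^i}$, and let $q_i=\|P_{V_{t_i}^\perp}w_i\|^2$ for the current frame.

For a query $v$ at level $i$, put $p_v=\|\Pi_vw_i\|^2$. Call an outcome *typical* if it equals $\lfloor(x+\theta_j)/\Delta\rfloor$ for some $x\in[0,1]$ with $|x-p_v|\le\mu$. A transcript is typical if all its outcomes are. The *size* of a word in the encoding of a block is the number of times its derivation from (6) uses one of $R_{t_0},\dots,R_{t_k}$.

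The proof rests on four claims.

**Claim 1.** *Along a typical transcript, fewer than $G$ rounds are run. Whenever a block of level $i\ge1$ is encoded, $q_{i-1}\le1/4$.*

**Claim 2.** *Along a typical transcript, the encoding of each block has squared norm at most $e^{-2\ell}$ on words of size above $n_0=60S\ell$.*

**Claim 3.** *In each query, the atypical outcomes have total squared norm at most $2e^{-2\ell}$. The expected number of typical transcripts of any given length is at most $e$.*

For each gate $w$, define two approximations of $Jw$ by following its defining formulas gate by gate, with earlier approximations in place of earlier values of $J$. In $\tilde Jw$ we keep only typical outcomes in (7). In $\hat Jw$ we also delete from each block the words of size above $n_0$.

**Claim 4.** *Both $\tilde Jw$ and $\hat Jw$ are within $\eta/2$ of $Jw$.*

*Length.* By Claim 1, a typical transcript leaves the loop because few factors remain. It therefore encodes at most $GQB+QB+S\le3GQB$ blocks. Suppose that the words of $\hat J$ on types at or below $t_0$ have length at most $N'$. A word of $R_{t_0}$ then has length at most $S(2+N')$. Hence a block word of size at most $n_0$ has length $O(n_0SN')$.

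Each chain thus multiplies the length by $\mathrm{poly}(S,\ell)$. The sums and ordinary products between chains multiply it by at most their order, which is at most $S$. So $\hat Jw$ is supported on words of length at most $N=\mathrm{poly}(S,\ell)^{L+1}$. For $z=\tilde Jw$, Claim 4 gives
$$\|z_{\le N}-Jw\|\le\|z-Jw\|+\|Jw-(Jw)_{\le N}\|\le\eta.$$

*Time.* Fix a typical partial transcript. Store each $V_t$ by its coordinates in $V_t^+$. The coordinates of $P_{V_t}w$ and $P_{D_t}w$, for all gates, are computed from the bottom up using
$$P_{V_t^+}(w'\otimes w'')=P_{V_{t'}}w'\otimes P_{V_{t''}}w''.$$
Formula (6) then gives a word circuit of size $\mathrm{poly}(S)$ for $Ew_i$. Its inputs are letters and the already constructed values $\tilde Jw''$ of lower gates.

The same formula gives $E\Pi_vw_i$. In $\mathsf a_1R_{t_i}w_i$, replace $P_{D_u}$ by $vv^\top$ and every other $P_{D_t}$ by $0$, leaving the maps $T$ unchanged. Since each $T$ is an isometry, (4) turns this formula into a recursion for inner products over pairs of gates. That recursion computes $p_v$, and hence the typical outcomes.

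The vectors $Y_o(w_i^{\otimes B})$ need $O(B^2)$ further gates, by dynamic programming over the count $c$. By Claim 3, each of the at most $S$ power gates has at most $e(GQ+1)$ typical partial transcripts in expectation. All letter indices are at most $\mathrm{poly}(S)$. This proves the theorem. ∎

#### A.1.1 Proof of Claim 1

Let $W_u$ be the span of the gates of type $u$, so that $\sum_u\dim W_u\le S$. For a sum or a product, $W_t$ lies in $W_{t'}\oplus W_{t''}$ or $W_{t'}\otimes W_{t''}$, respectively.

Fix a round at level $i$. For a path $\pi$ from $t_i$, obtain $w_\pi\in H_{e(\pi)}\otimes C_\pi$ from $w_i$ as follows. At each sum, keep the summand that $\pi$ enters. At each product where $\pi$ turns right, project the left factor onto its frame subspace. Then $\|w_\pi\|\le1$ and $w_\pi\in W_{e(\pi)}\otimes C_\pi$.

View $w_\pi$ as a matrix with rows indexed by $H_{e(\pi)}$, and put
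$$\sigma_u=\sum_{e(\pi)=u}w_\pi w_\pi^\top,\qquad\rho_u=P_{D_u}\sigma_uP_{D_u}.$$
The range of $\sigma_u$ lies in $W_u$, and $p_v=v^\top\rho_uv$ for $v\in D_u$. By (5),
$$\operatorname{tr}\sigma_u\le2^S,\qquad\sum_u\operatorname{tr}\rho_u=q_i,\qquad\operatorname{tr}(P_{V_u^\perp}\sigma_u)\le1.\tag{8}$$
The last trace is the squared norm of $w_i$ on the summands of (5) whose path passes through $u$. No path passes through $u$ twice.

A typical outcome has $|o\Delta-p_v|\le2\Delta$. So the entries of $\hat\rho_u-\rho_u$ have magnitude at most $4\Delta$, and $\|\hat\rho_u-\rho_u\|\le4\Delta G^2=\gamma$.

Suppose that the round increases $i$. Then every $\rho_u$ has norm at most $3\gamma$ and rank at most $\dim W_u$. Hence $q_i\le3\gamma S=1/4$. Frames only grow, so this bound persists. This proves the second assertion.

Suppose instead that the round adds a unit vector $v$ to $V_u$. Then $v^\top\sigma_uv\ge\gamma$. Consider the operator
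$$F_u=2^{-S}I+P_{W_u}P_{V_u^\perp}P_{W_u}\quad\text{on }W_u.$$
The round replaces $F_u$ by $F_u-xx^\top$, where $x=P_{W_u}v$, and leaves the other $F_t$ unchanged. Put $\zeta=x^\top F_u^{-1}x$. Since $xx^\top\preceq\zeta F_u$, (8) gives
$$\gamma\le x^\top\sigma_ux\le\zeta\operatorname{tr}(F_u\sigma_u)\le2\zeta.$$
Thus $\det F_u$ is multiplied by $1-\zeta\le e^{-\gamma/2}$.

All eigenvalues of the $F_u$ lie in $[2^{-S},1+2^{-S}]$, so $\sum_u\log\det F_u$ can fall by at most $2S^2$ in total. At most $4S^2/\gamma=48S^3$ rounds add a vector. Fewer than $S$ rounds increase $i$, because a round requires $i<k$. The total is less than $G$. ∎

#### A.1.2 Proof of Claim 2

Consider a block of level $i$. Since $V_{t_j}\subseteq V_{t_{j-1}}\otimes V_{t_{j-1}}$, we have $1-q_j\le(1-q_{j-1})^2$. For $j<i$, Claim 1 then gives $3/4\le\exp(-2^{i-1-j}q_j)$. Hence $q_j\le2^{j-i}$ for all $j\le i$.

The squared coefficients of $E_{t_j}w_j$ form a probability distribution on words. Put $\tau=1+1/(10S)$, and let $1+e_j$ be the expectation of $\tau^{\mathrm{size}}$. On $V_{t_j}$ the size is zero, as are the sizes of both halves. On $V_{t_j}^\perp$ the size is one plus the sizes of the two halves. Since $w_j=w_{j-1}\otimes w_{j-1}$,
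$$e_j=\tau\big((1+e_{j-1})^2-1\big)+(\tau-1)q_j,\qquad e_{-1}=0.$$
For $f_j=2^{i-j}e_j$, this gives
$$f_j\le\tau\,(1+2^{j-i-2}f_{j-1})\,f_{j-1}+(\tau-1).$$
As long as the earlier $f_j$ are at most $1$, the product of the multipliers is at most $\tau^Se^{1/2}<2$. By induction, $f_j\le2S(\tau-1)<1$ for all $j\le i$. Markov's inequality bounds the mass above size $n_0$ by $2\tau^{-n_0}\le e^{-2\ell}$.

In the encoding, $\Pi_v$ is an orthogonal projection that changes only the letter recording the first defect. It therefore commutes with size, and the same bound holds for $E^vw_i$. ∎

#### A.1.3 Proof of Claim 3

Under the squared coefficients, the count $c$ is binomial with parameters $B$ and $p_v$. An atypical outcome requires $|c/B-p_v|>\mu$. By Hoeffding's inequality, this has probability at most $2e^{-2B\mu^2}\le2e^{-2\ell}$.

Condition on $\theta_1,\dots,\theta_{j-1}$. Each typical transcript of length $j-1$ determines its next value $p_v$. Over the choice of $\theta_j$, it has at most $1+2\mu/\Delta=1+1/(GQ)$ typical extensions in expectation. Transcripts have length at most $GQ$, so the claim follows. ∎

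#### A.1.4 Proof of Claim 4

The same argument applies to both approximations. They are supported on the same prefix codes as the exact vectors, so norms multiply under concatenation.

Suppose that all gates of earlier types have error at most $\epsilon$, where $\epsilon\ge e^{-\ell}$. Passing through one gate, either in (6) or in the formulas for $J$ on a type that is not a power, multiplies errors by $O(2^b)$ as long as they are below $1$. So the gates of such a type have error $2^{O(bS)}\epsilon$. By Claim 2, each block of a power gate has error at most $\epsilon_1=2^{O(bS)}\epsilon$, including the deletion of large words.

In (7), write $Y$, $Z_o$ and $Z$ for the exact unit vectors, where $Y=\sum_oY_o$, and mark approximations by tildes. The $Y_o$ have disjoint supports, and $\|\tilde Y-Y\|\le(1+\epsilon_1)^B-1$. By Claim 3,
$$\|\tilde Z-Z\|\le2e^{-\ell}+\|\tilde Y-Y\|+\|\tilde Y\|\max_{o\text{ typical}}\|\tilde Z_o-Z_o\|.$$
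Iterating over the queries and the final blocks gives error $O(GQB\epsilon_1)=2^{O(bS)}\ell\,\epsilon$.

After $S$ types, the error is at most $(2^{O(bS)}\ell)^Se^{-\ell}$. This is at most $\eta/2$ when $C$ is large. The same choice of $C$ keeps all intermediate errors small, as the argument required. ∎

### A.2 Proof of Theorem 2

Fix the shifts, and put $z_i=z(X_i)_{\le N}$. Since $J$ is linear, $\|z_i-J\phi(X_i)\|\le P\eta$. Since $J$ is an isometry and $\|\phi(X_i)\|\le P2^b$, the Gram matrix $\mathbf K'$ of the $z_i$ satisfies
$$|\mathbf K'_{ij}-\mathbf K_{ij}|\le3P^22^b\eta\le\frac{\varepsilon\lambda}{4n^2}.$$
Let $U=(\mathbf K+\lambda I)^{-1/2}$. Then $\|U(\mathbf K'-\mathbf K)U\|\le\varepsilon/(4n)$. It follows that $\|U\mathbf K'U\|\le2$ and $\operatorname{tr}(U\mathbf K'U)\le2s$.

Put $y=U(\psi(z_1),\dots,\psi(z_n))^\top$. By Lemma 1, $\mathbb E\,yy^\top=U\mathbf K'U$. The coordinates of $y$ are values of $\psi$ on vectors whose squared norms sum to at most $2s$. By Lemma 1 and Minkowski's inequality, the $L^p$ norm of $\|y\|^2$ is at most $12ps$.

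With $R=33ps$, it follows that $\Pr(\|y\|^2>R)\le e^{-p}$. Let $\bar y=y\mathbf 1\{\|y\|^2\le R\}$. By Cauchy–Schwarz,
$$\|\mathbb E\,yy^\top-\mathbb E\,\bar y\bar y^\top\|\le12ps\,e^{-p/2}\le\varepsilon/4.$$

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $n\times n$ matrices with $\|\Xi_j\|\le R$ and $\|\sum_j\mathbb E\,\Xi_j^2\|\le v$, it states that
$$\Pr\Big(\Big\|\sum_j\Xi_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
Apply it to $\Xi_j=\bar y_j\bar y_j^\top-\mathbb E\,\bar y\bar y^\top$, with $v=2mR$ and $x=m\varepsilon/2$. The failure probability is at most $2n\exp(-m\varepsilon^2/(20R))\le2ne^{-p}$.

Also, $y_j=\bar y_j$ for all $j$ except with probability $me^{-p}$. For large $C$, we have $(2n+m)e^{-p}\le\delta$. Outside these events, the three errors add up to $\|U(\mathbf\Phi\mathbf\Phi^\top-\mathbf K)U\|\le\varepsilon$, which is (3). ∎

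### A.3 Proof of Theorem 3

We use two lemmas, proved in Appendices B.2 and B.3.

**Lemma 2.** *Let $f(\alpha)=\sum_kf_k\alpha^k$ be fixed, with $f_k\ge0$ and $\sum_{k>D}f_k=O(D^{-\beta})$. For $\xi\in(0,1/2)$, there is a polynomial $\tilde f$ with nonnegative coefficients, $O(\log^2(1/\xi))$ terms and degree $\xi^{-O(1)}$, such that $|f-\tilde f|\le\xi$ on $[-1,1]$. Moreover,*
$$\tilde f(1)=f(1),\qquad\tilde f'(1)\le f'(1),\qquad\sum_{k>D}\tilde f_k\le\sum_{k>D/2}f_k\quad(D\ge1).$$
*If $f\ge0$ on $[-1,1]$, then so is $\tilde f$.*

**Lemma 3.** *Consider a random tree cut off at height $L\le S$. The root has at most $2^S$ children. Every other vertex independently draws a number of children $k\le2^S$ from a law with mean at most $1$ and $\Pr(k>D)=O(D^{-1-\beta})$. Let $B_1\ge1$. With probability at least $1-e^{-2\ell}$, every subtree that contains the root and has at most $B_1$ children per vertex has at most $(B_1S\ell)^{O(\log S)}$ vertices.*

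**Replacing the activation.** Replace $\kappa$ and $\kappa'$ by their approximations from Lemma 2, with coefficients $\tilde c_k$ and $\dot c_k$. Delete the same positions as in the original network.

On the allowed range of norms, both $\alpha$ and $\nu\nu'\kappa(\alpha)$ are $2^{O(b)}$-Lipschitz functions of $(\Gamma_{pp'},\nu^2,\nu'^2)$. The taps multiply entrywise errors by at most $M^34^b$. For small $\xi$, all entries of $\Gamma^h$, $\Sigma^h$ and $\alpha$ therefore change by at most $(M2^b)^{O(L)}\xi$.

For every $D\ge1$, we have $|\kappa'(\alpha)-\kappa'(\alpha')|=O(D|\alpha-\alpha'|+D^{-\beta})$. So $\kappa'$ is Hölder with exponent $\beta/2$. The recursion for $\Theta^h$ is affine in the earlier $\Theta$'s, so $K$ changes by at most $P^2(M2^b)^{O(L)}\xi^{\beta/2}$.

With $\log(1/\xi)=\mathrm{poly}(\Lambda)$, this is at most $\varepsilon\lambda/(8n^2)$. The kernel matrix then moves by at most $\varepsilon\lambda/(8n)$ in norm, and $s_\lambda$ moves by less than $1$. It suffices to treat the modified kernel, with $\varepsilon/2$ and $\min(2s,n)$ in place of $\varepsilon$ and $s$.

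**Part 1.** Put $u^0_p=\vartheta^0_p=x_p$, and define
$$y^h_p=\frac1{\nu_p}\bigoplus_j\sum_aA^{h,j}_{pa}u^{h_j}_a,\qquad u^h_p=\nu_p\bigoplus_k\sqrt{\tilde c_k}\,(y^h_p)^{\otimes k},$$
$$\vartheta^h_p=u^h_p\oplus\Big[\Big(\bigoplus_k\sqrt{\dot c_k}\,(y^h_p)^{\otimes k}\Big)\otimes\Big(\bigoplus_j\sum_aA^{h,j}_{pa}\vartheta^{h_j}_a\Big)\Big].$$
Here $\nu_p$ is the norm in the modified network, so $y^h_p$ is a unit vector. By induction, the inner products of the $u^h$ and of the $\vartheta^h$ are the modified $\Sigma^h$ and $\Theta^h$.

Give each layer one chain, and write each power as a product of powers $y^{\otimes2^i}$ with distinct $i$. The diagram does not depend on $X$ and has depth at most $L$. Orders grow additively from layer to layer, because each product contains at most one factor $y$ outside a power type and at most one factor built from earlier $\vartheta$'s.

Thus each $r_p\vartheta^L_p$ is a gate of a $(\mathrm{poly}(\Lambda),\mathrm{poly}(\Lambda))$-bounded circuit, which can be built in time $\mathrm{poly}(\Lambda)$. Theorems 1 and 2, applied to $\phi(X)=\sum_pr_p\vartheta^L_p$, give the dimension bound and Part 1.

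**Part 2.** It suffices to show that, for these circuits, the conclusion of Theorem 1 holds with $N=\Lambda^{O(\log\Lambda)}$.

*Derivation trees.* Let $H^h$ be the type of $u^h$, so that $H^h=\bigoplus_k(\bigoplus_jH^{h_j})^{\otimes k}$. Consider a power gate $w$ in a layer $h\ge2$. Expanding its type down to layer $1$ gives an orthogonal sum indexed by *derivation trees*. The root is the power itself. Every other vertex is a copy of some $H^{h'}$, labeled by its tap and its number $k$ of children. Vertices in layer $1$ are leaves.

The squared norms of the components of $w$ define a random derivation tree. Let $P_{\mathfrak t}$ project onto the component of a tree $\mathfrak t$. If the top vertex of $\mathfrak t$ is a copy of $H^h$, with subtrees $\mathfrak t_1,\dots,\mathfrak t_k$ and taps $j_1,\dots,j_k$, then
$$\langle P_{\mathfrak t}u_p,u_{p'}\rangle=\nu_p\nu_{p'}\tilde c_k\prod_{i=1}^k\frac{\sum_{a,a'}A^{h,j_i}_{pa}A^{h,j_i}_{p'a'}\langle P_{\mathfrak t_i}u_a,u_{a'}\rangle}{\nu_p\nu_{p'}}.$$
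All terms are nonnegative, because the taps and the layer-$1$ kernel are.

After normalization, this recursion describes a branching process whose vertices carry pairs $(p,p')$. The offspring law at a vertex is proportional to $\tilde c_k\alpha_{pp'}^k$, with $\alpha_{pp'}\in[0,1]$. This law is stochastically dominated by $(\tilde c_k)$. By (2) and Lemma 2, the random derivation tree can therefore be coupled to lie inside a tree satisfying Lemma 3.

*The tree visited by a word.* A word $\omega$ *visits* a vertex if its derivation applies $J$ or $R$ to that copy of $H^{h'}$. The visited vertices form a subtree $\mathfrak t(\omega)$ containing the root.

In the formulas for $J$, $E$ and $E\Pi_v$, a term that enters one summand of a sum type vanishes on the other summand. Hence the functional $\langle\omega,J\,\cdot\,\rangle$ vanishes on every derivation tree that does not contain $\mathfrak t(\omega)$.

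Let $\omega$ be a word of $\hat Jw$. The children of a vertex are grouped into at most $S$ powers. A path of $R$ can cut each of them into at most $S$ smaller powers or single copies. In each of these, Algorithm 1 visits at most $3GQBn_0$ copies. So every vertex of $\mathfrak t(\omega)$ has at most $B_1=\mathrm{poly}(\Lambda)$ visited children. By the same count, each visited vertex, including a leaf, accounts for $\mathrm{poly}(\Lambda)$ letters. Therefore
$$|\omega|\le\mathrm{poly}(\Lambda)\,|\mathfrak t(\omega)|.\tag{9}$$

*Deleting large trees.* Let $N_1=\Lambda^{O(\log\Lambda)}$ be the bound in Lemma 3, and let $\mathcal E$ be the set of derivation trees that violate it. Let $\Omega$ be the set of words for which $\mathfrak t(\omega)$ has at most $B_1$ children per vertex and more than $N_1$ vertices. Every derivation tree containing such a $\mathfrak t(\omega)$ lies in $\mathcal E$. Thus
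$$\sum_{\omega\in\Omega}\langle\omega,Jw\rangle^2=\sum_{\omega\in\Omega}\langle\omega,JP_{\mathcal E}w\rangle^2\le\|P_{\mathcal E}w\|^2\le e^{-2\ell}.$$

We may therefore also delete $\Omega$ from $\hat Jw$ at every such power gate. This adds at most $e^{-\ell}$ to the error of the gate, so the proof of Claim 4 is unchanged. By (9), all remaining words of these gates have length $\Lambda^{O(\log\Lambda)}$. Power gates in layer $1$ have words of length $\mathrm{poly}(\Lambda)$. The other types lose only a factor equal to their order. This gives the required $N$, and Theorem 2 finishes the proof. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Write $z=\sum_\omega z_\omega\omega$, and put
$$h_k=\sum_{|\omega|=k}z_\omega\,e_1^\top W_{1,\omega_1}\cdots W_{k,\omega_k}.$$
Given the matrices, $\psi(z)$ is a centered Gaussian with variance $\sum_{k\le N}\|h_k\|^2$. Hence
$$\|\psi(z)^2\|_{L^p}\le2p\sum_{k\le N}\big\|\,\|h_k\|^2\big\|_{L^p}.$$

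Grouping words by their last letter gives $h_k=\sum_{\mathsf a}h^{\mathsf a}_{k-1}W_{k,\mathsf a}$. Each $h^{\mathsf a}_{k-1}$ has the same form as $h_{k-1}$ and is independent of the matrices with index $k$. So $\|h_k\|^2$ is distributed as $\sum_{\mathsf a}\|h^{\mathsf a}_{k-1}\|^2$ times an independent $\chi^2_r/r$.

Since $\mathbb E(\chi_r^2)^p=r(r+2)\cdots(r+2p-2)$, we have $\|\chi^2_r/r\|_{L^p}\le1+1/N$. Induction and Minkowski's inequality give
$$\big\|\,\|h_k\|^2\big\|_{L^p}\le e\sum_{|\omega|=k}z_\omega^2.$$
This proves the moment bound. The same recursion for means gives $\mathbb E\,\psi(z)^2=\|z_{\le N}\|^2$, and polarization gives the covariance.

To evaluate $\psi$, replace each letter $\mathsf a$ by a block matrix with blocks indexed by $0,\dots,N$. Its $(k-1,k)$ block is $W_{k,\mathsf a}$, and all other blocks are zero. Run the circuit on these matrices. Words longer than $N$ vanish, and the first row of block $(0,k)$ of the result is $h_k$. ∎

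### B.2 Proof of Lemma 2

The case $f=0$ is trivial, so assume $f(1)=1$. Choose a power of two $D=\xi^{-O(1)}$ such that the coefficients with $k\ge D$ sum to at most $\xi/16$. Move their mass to the constant term. This changes $f$ by at most $\xi/8$.

Split $1\le k<D$ into classes by parity and by dyadic range $[a,2a)$. Let $g=\lceil\log_3(16/\xi)\rceil$. By Carathéodory's theorem, the coefficients in a class can be replaced by at most $g+1$ nonnegative ones in the same class, with the same moments $\sum_kf_kk^j$ for $0\le j\le g$.

For $\alpha\in(0,1]$, the function $k\mapsto\alpha^k$ is analytic and bounded by $1$ on $\operatorname{Re}k>0$. Its Taylor polynomial of degree $g$ at $3a/2$ therefore has error at most $3^{-g}$ on $[a,2a]$. So the replacements change $f(\alpha)$ by at most $2\cdot3^{-g}\le\xi/8$ in total. Parity and continuity extend this to $[-1,1]$.

Call the result $f^*$, and set $\tilde f=(1-\xi/4)f^*+\xi/4$. Then $|\tilde f-f|\le\xi$, and $\tilde f\ge0$ wherever $f\ge0$. The remaining assertions hold because the replacements preserve the mass and the first moment of each class, while the other steps only move mass to $k=0$. ∎

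### B.3 Proof of Lemma 3

Put $K_j=2^{(1+\beta)^j}$. A non-root vertex has *class* $0$ if its drawn number of children is at most $K_0$, and class $j\ge1$ if that number lies in $(K_{j-1},K_j]$. There are $O(\log S)$ classes. Give the root a class above all the others. By the tail assumption, the probability $p_j$ of class $j$ satisfies $K_jp_j\le C_1$ for a constant $C_1\ge1$.

For a non-root vertex $v$, let $X_j(v)$ count the class-$j$ vertices that can be reached from $v$ by a downward path whose vertices, including $v$, all have class at most $j$. Put $\tau=1+1/(3C_1L^2)$. Let $1+d_h=\mathbb E\,\tau^{X_j(v)}$ when the subtree of $v$ has room for $h$ generations. Then $d_0=0$. Since the mean number of children is at most $1$,
$$d_h\le\big(d_{h-1}+(\tau-1)p_j\big)\,e^{K_jd_{h-1}}.$$
By induction, $d_h\le he^{h/L}(\tau-1)p_j\le1/(LK_j)$ for $h\le L$. In particular, $\mathbb E\,\tau^{X_j(v)}\le2$.

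There are at most $L2^{SL}$ possible non-root vertices. By Markov's inequality and a union bound, with probability at least $1-e^{-2\ell}$, every $X_j(v)$ is at most $m_0=O(L^2(\ell+SL))$.

On this event, take a subtree as in the statement, and let $n_j$ count its vertices of class at least $j$. From a class-$j$ vertex, walk upward until the next vertex has a higher class. The walk stops at a child $v$ of such a vertex. The subtree has at most $B_1n_{j+1}$ such children, and each accounts for at most $X_j(v)\le m_0$ starting vertices. Hence
$$n_j\le(1+B_1m_0)\,n_{j+1}.$$
Starting from the root and iterating over the classes bounds the size of the subtree by $(1+B_1m_0)^{O(\log S)}$. ∎
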